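# Inverse obnoxious center location problems on weighted networks: a polynomial algorithm for bottleneck cost and the approximability of total cost

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inverse *weighted* obnoxious center location problem, the edge lengths of an undirected network are modified at linear cost, within given positive bounds, so that a prescribed point maximizes the smallest weighted distance to the customers. Alizadeh and Burkard solved the case in which all vertices are customers of equal weight. We treat arbitrary positive weights. On any network with $n$ vertices and $m$ edges, we decide feasibility in $\mathcal O(m+n\log n)$ time and minimize the largest cost spent on an edge in strongly polynomial time. Minimizing the total cost is $\mathcal{NP}$-hard on trees, for any two prescribed distinct weights, and we give a fully polynomial time approximation scheme for trees. Unless $\mathcal P=\mathcal{NP}$, there is no such scheme for outerplanar networks, and on general networks the total cost cannot be approximated within $2^{\log^{1-\varepsilon}m}$ for any fixed $\varepsilon>0$.

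**Keywords** Obnoxious center location · Inverse optimization · Weighted networks · Approximation scheme · Computational complexity

## 1 Introduction

A waste dump or a chemical plant should lie far from the places where people live, and a town needs a larger safety distance than a farm. The *weighted obnoxious center problem* models this by giving every customer a weight and asking for a point of the network whose smallest weighted distance to a customer is maximum. Efficient algorithms are due to Tamir (1991), to Burkard et al. (2001) for trees, and to Cabello and Rote (2010) for general graphs. In the *inverse* problem the site is already fixed, and the edge lengths are to be changed as cheaply as possible so that it becomes optimal.

Inverse location problems with variable edge lengths are typically hard on general networks. This was shown by Cai et al. (1999) for the center of a directed graph, by Gassner (2008) for the 1-maxian, and by Baroughi Bonab et al. (2011) for the $p$-median. Nguyen and Chassein (2015) proved that making one vertex farthest from another at minimum cost is $\mathcal{NP}$-hard on cactus graphs, but easy on trees.

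Alizadeh and Burkard (2013) introduced the inverse obnoxious center problem and solved it in linear time when all vertices are customers of the same weight. As further topics they proposed bottleneck objectives and a budget-constrained improvement model. Later work covers an unweighted vertex version (Alizadeh and Etemad 2018) and reverse models, in which a budget is spent to move a facility away from the customers (Alizadeh and Etemad 2016; Etemad and Alizadeh 2018).

We know of no earlier result on the inverse problem with arbitrary weights. The method for equal weights rests on the fact that the centers are the midpoints of the longest edges. With unequal weights, the best location on an edge may be determined by remote customers, along paths that change with the lengths. The feasible modifications then no longer form a convex set.

We show that the weighted problem nevertheless has a canonical candidate solution. It is found by two Dijkstra-type computations, and it is feasible whenever any modification is. Our results are the following.

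- On every network, feasibility can be decided in $\mathcal O(m+n\log n)$ time, and the *bottleneck cost* can be minimized in strongly polynomial time. The improvement model is polynomially solvable, even if the facility must remain a center. This answers both questions above, with weights.
- Minimizing the *total cost* is $\mathcal{NP}$-hard on trees with two distinct weights, however close they are. On trees it has a fully polynomial time approximation scheme (FPTAS).
- Unless $\mathcal P=\mathcal{NP}$, the total cost has no FPTAS on outerplanar networks and no $2^{\log^{1-\varepsilon}m}$-approximation on general networks.

Section 2 defines the models and gives an optimality criterion. Section 3 develops the algorithms for general networks. The hardness results are in Sect. 4 and the approximation scheme is in Sect. 5. Some open questions end the paper.

## 2 The weighted obnoxious center location problem and its inverse models

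Let $G=(V,E)$ be a simple connected undirected network with $|V|=n$ and $|E|=m$. If the prescribed point $s$ lies inside an edge, we subdivide that edge, so we may assume $s\in V$. A nonempty set $C\subseteq V\setminus\{s\}$ of *customers* with weights $w(v)>0$ is given.

For a vector $x>0$ of edge lengths, let $d_x$ be the shortest path distance between points of $G$, including interior points of edges. An *obnoxious center* is a point $p\in G$ that maximizes

$$f_x(p)=\min_{v\in C} w(v)\,d_x(v,p).$$

We call $x$ *central* if $s$ is an obnoxious center under $x$, and we call $f_x(s)$ the *value* of $x$.

Every edge $e$ has a present length $\ell(e)$, finite bounds $0<a(e)\le \ell(e)\le b(e)$, and cost coefficients $c^+(e),c^-(e)\ge0$. All data are rational. Giving $e$ the length $t$ costs

$$\kappa_e(t)=c^+(e)\max\{0,t-\ell(e)\}+c^-(e)\max\{0,\ell(e)-t\}.$$

Write $[a,b]=\{x: a\le x\le b\}$. The *feasible solutions* are the central vectors in $[a,b]$. We study two problems:

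- **Bottleneck problem.** Find a feasible $x$ that minimizes $\max_e\kappa_e(x(e))$.
- **Total cost problem.** Find a feasible $x$ that minimizes $\sum_e\kappa_e(x(e))$.

The model of Alizadeh and Burkard (2013) is the total cost problem in which $s$ has degree two, $C=V\setminus\{s\}$ and $w\equiv1$.

For $z>0$, give each vertex a closed *ball* of radius $r_z(v)$, where $r_z(v)=z/w(v)$ for $v\in C$ and $r_z(v)=0$ otherwise. The *potential*

$$\varphi(v)=\varphi_{x,z}(v)=\max_{u\in V}\bigl(r_z(u)-d_x(u,v)\bigr)$$

measures how far the balls reach beyond the vertex $v$. For all vertices $v$ and edges $uv$,

$$\varphi(v)\ge r_z(v)\ge 0,\qquad |\varphi(u)-\varphi(v)|\le x(uv).\tag{1}$$

By considering the last edge of a shortest path from a maximizing vertex to $v$, we also get

$$\varphi(v)>r_z(v)\ \Longrightarrow\ \varphi(v)=\varphi(u)-x(uv)\ \text{ for some neighbor } u \text{ of } v.\tag{2}$$

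The following criterion is a form of the covering test used for the forward problem by Cabello and Rote (2010).

**Lemma 2.1** (optimality criterion) *The vector $x$ is central with value $z$ if and only if $\varphi_{x,z}(s)=0$ and the balls cover $G$. The balls cover $G$ if and only if*

$$\varphi_{x,z}(u)+\varphi_{x,z}(v)\ge x(uv)\quad\text{for all } uv\in E.\tag{3}$$

*Proof* We have $f_x(s)\ge z$ exactly when $\varphi(s)=0$. We have $f_x\le z$ on all of $G$ exactly when the balls of the customers cover $G$. Their union is closed and $G$ has no isolated points, so the finitely many balls of radius zero make no difference. On an edge $uv$, the balls cover precisely the points at most $\varphi(u)$ from $u$ or at most $\varphi(v)$ from $v$ along the edge. This gives (3). □

With $z=f_x(s)$, both sides of (3) are continuous in $x$. Hence the feasible set is compact, and both minima are attained if it is nonempty.

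## 3 The solution algorithm for general networks

The two conditions of Lemma 2.1 compete. Short edges help the balls to cover the network, while long edges keep them away from $s$. We propagate potentials as if every edge had its smallest length, but cap them at the amount that the largest lengths can still absorb on the way to $s$. The procedure applies to any vectors $0<a\le b$.

**Procedure C-D** (capped Dijkstra, for a given $z$ with $0<z\le f_b(s)$)

1. Compute $D(v)=d_b(s,v)$ and set $\pi(v)=r_z(v)$ for all $v\in V$. All vertices are unscanned.
2. While there is an unscanned vertex, choose one, say $u$, with largest label $\pi(u)$ and mark it as scanned. For each unscanned neighbor $v$ of $u$, set
$$\pi(v)=\max\bigl\{\pi(v),\ \min\{D(v),\ \pi(u)-a(uv)\}\bigr\}.$$
3. If
$$\pi(u)+\pi(v)\ge a(uv)\quad\text{for all }uv\in E,\tag{4}$$
return the lengths
$$x(uv)=\max\{a(uv),\ |\pi(u)-\pi(v)|\}.\tag{5}$$
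Otherwise report failure.

**Lemma 3.1** *Procedure C-D runs in $\mathcal O(m+n\log n)$ time, and its final labels satisfy:*

(a) $r_z(v)\le\pi(v)\le D(v)$ *for all $v\in V$;*

(b) $\pi(v)\ge\min\{D(v),\pi(u)-a(uv)\}$ *whenever $u$ and $v$ are adjacent;*

(c) *if $\pi(v)>r_z(v)$, then $\pi(v)\le\pi(u)-a(uv)$ for some neighbor $u$ of $v$.*

*Proof* The assumption $z\le f_b(s)$ means that $r_z\le D$, and (a) follows. Scanning $u$ creates only labels below $\pi(u)$, so the vertices are scanned in nonincreasing order of their final labels. If $v$ is scanned before $u$, then (b) holds because $\pi(v)\ge\pi(u)$. Otherwise the scan of $u$ enforces it. For (c), take the last update that increased $\pi(v)$. The time bound is obtained with Fibonacci heaps (Fredman and Tarjan 1987). □

**Lemma 3.2** *Let $0<z\le f_b(s)$.*

(i) *If $[a,b]$ contains a central vector of value at most $z$, then (4) holds.*

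(ii) *If (4) holds, then the vector (5) lies in $[a,b]$ and is central with value $z$.*

*Proof* (i) Let $x\in[a,b]$ be central with value $z'\le z$, and let $\varphi=\varphi_{x,z'}$. From $\varphi(s)=0$ and (1) we get $\varphi(v)\le d_x(s,v)\le D(v)$.

We show $\varphi(v)\le\pi(v)$ by induction, in order of decreasing $\varphi$. If $\varphi(v)=r_{z'}(v)$, then $\varphi(v)\le r_z(v)\le\pi(v)$. Otherwise (2) gives a neighbor $u$ with $\varphi(u)=\varphi(v)+x(uv)>\varphi(v)$. By induction and (b),

$$\varphi(v)\le\min\{D(v),\ \pi(u)-a(uv)\}\le\pi(v).$$

Now (3) yields $\pi(u)+\pi(v)\ge x(uv)\ge a(uv)$ for every edge.

(ii) Let $x$ be given by (5). For adjacent $u,v$ we have $D(v)\ge D(u)-b(uv)\ge\pi(u)-b(uv)$. Together with (b), this gives $\pi(v)\ge\pi(u)-b(uv)$. By symmetry $|\pi(u)-\pi(v)|\le b(uv)$, so $x\in[a,b]$.

We claim that $\varphi=\varphi_{x,z}$ equals $\pi$. Along any edge, $\pi$ changes by at most the length of that edge under $x$. Hence $\pi(v)\ge\pi(u)-d_x(u,v)\ge r_z(u)-d_x(u,v)$ for all $u,v\in V$, that is, $\pi\ge\varphi$.

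For the reverse inequality, use induction in order of decreasing $\pi$. If $\pi(v)=r_z(v)$, it follows from (1). Otherwise take $u$ as in (c). Then $x(uv)=\pi(u)-\pi(v)>0$, and

$$\varphi(v)\ge\varphi(u)-x(uv)=\pi(u)-x(uv)=\pi(v).$$

This proves the claim. By (a), $\varphi(s)=\pi(s)=0$. Both terms of the maximum in (5) are at most $\pi(u)+\pi(v)$, by (4) and $\pi\ge0$. Thus Lemma 2.1 applies. □

Every vector in $[a,b]$ has value at most $f_b(s)$. A single call of the procedure with $z=f_b(s)$ therefore gives

**Theorem 3.3** *On any weighted network, a feasible solution can be found, or shown not to exist, in $\mathcal O(m+n\log n)$ time.*

Applying Lemma 3.2 with bounds $x$ and $y$ shows that the value of a central vector can always be raised.

**Corollary 3.4** *Let $x$ be central, let $y\ge x$, and let $f_x(s)\le z\le f_y(s)$. Then $[x,y]$ contains a central vector of value $z$, and Procedure C-D finds one.*

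This solves the improvement model.

**Corollary 3.5** *Suppose that $\ell$ is central, and let a budget $\beta\ge0$ be given. Among the vectors $x\in[a,b]$ of total cost at most $\beta$, the maximum of $f_x(s)$ is attained by a central vector. Such a vector can be found in polynomial time.*

*Proof* Replacing $x$ by the componentwise maximum of $x$ and $\ell$ does not raise the cost or lower the value. So the maximum is the optimal value of the linear program

$$\begin{aligned}\text{maximize}\quad& z\\ \text{subject to}\quad& z\le w(v)\,p(v)\quad (v\in C),\qquad p(s)=0,\\ &|p(u)-p(v)|\le y(uv)\quad (uv\in E),\\ &\ell\le y\le b,\qquad \textstyle\sum_e c^+(e)\,(y(e)-\ell(e))\le\beta\end{aligned}$$

in the variables $y,p,z$. For an optimal $y$, Corollary 3.4 gives a central vector in $[\ell,y]$ with value $f_y(s)$. It costs no more than $y$. □

We turn to the bottleneck problem. For $\lambda\ge0$, let

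$$I_e(\lambda)=\{t\in[a(e),b(e)]:\kappa_e(t)\le\lambda\}.$$

This is a closed interval containing $\ell(e)$. Each of its endpoints is the maximum or minimum of at most two affine functions of $\lambda$. To *test* $\lambda$ means to apply Theorem 3.3 with these intervals as bounds. The test succeeds exactly when $\lambda\ge\lambda^*$, where $\lambda^*$ is the optimal bottleneck cost.

**Theorem 3.6** *On any weighted network, the bottleneck problem can be solved in strongly polynomial time, with $\mathcal O\bigl(n\log n\,(m+n\log n)\bigr)$ arithmetic operations.*

*Proof* We use the parametric search of Megiddo (1983). First test $\lambda_1=0$ and $\lambda_2=\max_e\max\{\kappa_e(a(e)),\kappa_e(b(e))\}$. We may assume that the first test fails and the second succeeds, and we keep this property while shrinking $(\lambda_1,\lambda_2)$.

Without heaps, a test can be carried out in $\mathcal O(n)$ rounds. Each round takes the minima or maxima of some lists of total size $\mathcal O(m)$. The list entries arise from earlier results by addition, subtraction, and multiplication or division by weights.

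We run these rounds with $\lambda$ as an indeterminate in $(\lambda_1,\lambda_2)$, so that all entries are affine functions of $\lambda$. In each round we compute the lower or upper envelopes of the lists and sort their $\mathcal O(m)$ break points, in $\mathcal O(m\log n)$ time. A binary search with $\mathcal O(\log n)$ ordinary tests then shrinks $(\lambda_1,\lambda_2)$ until it contains no break point. The results of the round are now affine again. The final comparison with zero of the least slack in (4) is handled in the same way.

At the end, the test has the same outcome throughout $(\lambda_1,\lambda_2)$. Since $\lambda^*>\lambda_1$, this outcome is failure. Hence $\lambda^*=\lambda_2$, and the test of $\lambda_2$ returns an optimal solution.

Every coefficient that occurs is a signed sum of $\mathcal O(n)$ terms, each a product of at most three input numbers or their reciprocals. So all numbers, including $\lambda^*$, have polynomial encoding length. □

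Let $\mathrm{OPT}$ be the minimum total cost. Clearly

$$\lambda^*\le \mathrm{OPT}\le m\lambda^*,\tag{6}$$

and an optimal bottleneck solution is an $m$-approximation for the total cost problem.

## 4 The complexity of the total cost problem

Fix any rational numbers $w_1>w_2>0$. In a *two-weight instance*, $s$ has degree two and every other vertex is a customer of weight $w_1$ or $w_2$. Customers of weight $w_2$ are called *light*.

The three reductions below share some conventions. Each network contains a path $o,s,h$ whose two edges have length $r$, and $o$ is a leaf. Unless stated otherwise, customers have weight $w_1$ and edges cannot be modified. Every length vector has value at most $z=w_1r$. At this level the light customers have radius $R=rw_1/w_2$ and the others have radius $r$. The difference $K=R-r$ is a fixed positive multiple of $r$, so both $r$ and $K$ can be made as large as needed.

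**Theorem 4.1** *The total cost problem is $\mathcal{NP}$-hard for two-weight instances on trees of maximum degree three, even if all cost coefficients equal one and lengths can only be reduced.*

*Proof* We reduce from PARTITION (Garey and Johnson 1979). Given positive integers $\alpha_1,\dots,\alpha_k$ with sum $A$, it asks for signs $\epsilon_i=\pm1$ with $\sum_i\epsilon_i\alpha_i=0$.

Choose $r,K\ge4A$ and form the path

$$o,\ s,\ h,\ u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_k,\ v_k,\ h'.$$

The edge $u_iv_i$ has length $\alpha_i$. The *long* edges are $v_iu_{i+1}$, of length $2r+4A$, and $hu_1$ and $v_kh'$, of length $2r+2A$. To each $u_i$ and each $v_i$ attach a light leaf by an edge of length $K$, which may be shortened by at most $3A$ at unit cost. Let $t_i$ and $t_i'$ be the reductions at $u_i$ and $v_i$.

A ball enters the path with remaining radius at most $r+3A<2r+2A$, so no ball crosses a long edge. Hence the value is always $z$. With $\psi=\varphi-r$ we have $\psi(h)=\psi(h')=0$ and

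$$\psi(u_i)=\max\{t_i,\ t_i'-\alpha_i\},\qquad \psi(v_i)=\max\{t_i',\ t_i-\alpha_i\}.$$

Condition (3) can fail only on long edges. Feasibility is therefore equivalent to

$$\psi(u_1)\ge2A,\qquad \psi(v_i)+\psi(u_{i+1})\ge4A\quad(1\le i<k),\qquad\psi(v_k)\ge2A.\tag{7}$$

Consider a feasible solution and put $S_i=\psi(u_i)+\psi(v_i)$. Each potential $\psi$ in (7) is at most $3A$, so (7) forces each to be at least $A$. Thus $S_i>\alpha_i$. There are two cases.

- If $|t_i-t_i'|\le\alpha_i$, then $t_i+t_i'=S_i>(S_i+\alpha_i)/2$.
- Otherwise $|\psi(u_i)-\psi(v_i)|=\alpha_i$ and $t_i+t_i'\ge\max\{t_i,t_i'\}=(S_i+\alpha_i)/2$.

Adding the inequalities (7) gives $\sum_iS_i\ge4kA$. So the total cost is at least $2kA+A/2$.

Suppose that this bound is attained. Then all inequalities (7) are tight, and the second case holds for every $i$. Put $g_0=0$ and $g_i=\psi(v_i)-2A$. We get $\psi(u_i)=2A-g_{i-1}$, $g_k=0$ and $|g_i+g_{i-1}|=\alpha_i$. The telescoping identity $\sum_i(-1)^i(g_i+g_{i-1})=0$ provides the required signs.

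Conversely, given such signs, put $g_i=(-1)^i\sum_{j\le i}\epsilon_j\alpha_j$. Then $|g_i|\le A/2$ and $g_0=g_k=0$. Assign the targets $2A-g_{i-1}$ to $u_i$ and $2A+g_i$ to $v_i$. They differ by $\alpha_i$. At the vertex with the larger target, shorten the pendant edge by that target, and leave the other pendant edge unchanged. Then $\psi$ equals the targets, (7) holds with equality, and the cost is $2kA+A/2$. □

**Theorem 4.2** *Unless $\mathcal P=\mathcal{NP}$, the total cost problem has no FPTAS for two-weight instances on outerplanar networks.*

*Proof* PARTITION remains $\mathcal{NP}$-complete if $k$ is even and both parts must have $k/2$ elements (Garey and Johnson 1979). Put $\beta_i=\alpha_i+2A+1$, $P_i=\beta_1+\dots+\beta_i$ and $P=P_k$. Such a partition exists if and only if some of the $\beta_i$ add up to $P/2$. Moreover, a sum of fewer than $i$ of the $\beta_j$, each used at most twice, is less than $P_i$.

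Let $L=P+2$. Choose $r\ge P$ so large that $M=K-kL\ge2kP$. The network is built as follows.

- There are two *rails* $u_0,\dots,u_k$ and $v_0,\dots,v_k$ with edges of length $L$. The vertices $u_0$ and $v_0$ are light.
- The $i$th edge of each rail has a two-edge *bypass*. Its first edge, which starts at $u_{i-1}$ or $v_{i-1}$, has length $L-1+M$. This edge may be shortened by at most $M+\beta_i$, at cost $(k+1-i)/M$ per unit. The second edge has length $1$.
- For $1\le i\le k$, a *rung* $u_iv_i$ has length $2(R-iL)+P_i$.
- Two *end edges* $u_kh$ and $v_kh'$ have length $R-kL+r+P/2$, where $h'$ is a leaf.

This network is outerplanar. Write the distance from $u_0$ to $u_i$ along the rail and its bypasses as $iL-X_i$, and that from $v_0$ to $v_i$ as $iL-Y_i$. Then $0\le X_i,Y_i\le P_i$, and no ball crosses a rung or an end edge. So the value is always $z$, and

$$\varphi(u_i)=R-iL+X_i,\qquad\varphi(v_i)=R-iL+Y_i.$$

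These potentials are at least $r+M+L$ for $i<k$, so (3) always holds on the rails and bypasses. Feasibility is therefore equivalent to

$$X_i+Y_i\ge P_i\quad(1\le i\le k),\qquad X_k\ge P/2,\qquad Y_k\ge P/2.$$

Shortening all bypasses fully is feasible. Let $Q=k(k+1)/2$. If the partition exists, fully shorten one bypass for each $i$, choosing the rail according to the partition. This is feasible and costs at most $Q+kP/M\le Q+\frac12$.

Conversely, consider any feasible solution. Call a bypass *open* if it is shortened by more than $M$. Only open bypasses contribute to $X_i$ and $Y_i$, and one of index $j$ contributes at most $\beta_j$. Hence the number $N_i$ of open bypasses with index at most $i$ satisfies $N_i\ge i$. An open bypass of index $j$ costs at least $k+1-j$, so the total cost is at least $\sum_iN_i$.

If the cost is less than $Q+1$, then $N_i=i$ for all $i$, and exactly one bypass of each index is open. Now $X_k,Y_k\ge P/2$ yields the partition. An approximation with relative error $1/(4Q)$ would therefore decide whether the partition exists. □

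For general networks we use the problem $\mathrm{MMSA}_3$. Its input is a conjunction of *clauses*, each a disjunction of *terms*, each of which is a conjunction of unnegated variables. The task is to satisfy the formula with as few true variables as possible. Dinur and Safra (2004) proved that, unless $\mathcal P=\mathcal{NP}$, formulas of size $N$ admit no polynomial time $2^{\log^{1-\varepsilon}N}$-approximation for any fixed $\varepsilon>0$. See also Chlamtáč et al. (2023).

**Theorem 4.3** *Let $\varepsilon>0$ be fixed. Unless $\mathcal P=\mathcal{NP}$, the total cost problem has no polynomial time $2^{\log^{1-\varepsilon}m}$-approximation, even for two-weight instances with cost coefficients in $\{0,1\}$.*

*Proof* Choose $r\ge1$ and $K\ge4$. Create a vertex $v_i$ for each variable, a vertex $u_T$ for each term $T$, two vertices $q_j,q_j'$ for each clause, and one light vertex $g$. Add the following edges:

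- $hv_i$, of length $1$, which may be increased to $2$ at unit cost;
- $v_iu_T$, of length $1$, if variable $i$ occurs in $T$;
- $u_Tq_j$, of length $1$, if $T$ occurs in clause $j$;
- $q_jq_j'$, of length $2r+2$;
- $gu_T$, of length $K-2$, which may be reduced to $K-3$ at no cost.

Given a satisfying assignment, set $x(hv_i)=2$ for the true variables and $x(gu_T)=K-3$ for the true terms. Every path from $u_T$ to $h$ has length at least $2$, and at least $3$ if $T$ is true. Thus $d_x(g,s)\ge K+r=R$, and $\varphi_{x,z}(s)=0$. Every clause has a true term, so $\varphi_{x,z}(q_j)\ge R-(K-3)-1=r+2$. This gives (3) on $q_jq_j'$, and (3) is immediate on the other edges. So $x$ is feasible, and its cost is the number of true variables.

Conversely, let $x$ be feasible with value $z'\le z$, and let $\varphi=\varphi_{x,z'}$. We have $\varphi(q_j)\le d_x(s,q_j)\le r+4$, so (2) gives $\varphi(q_j')\le\max\{r,2-r\}=r$. By (3), $\varphi(q_j)\ge r+2$. By (2), some term $T$ of clause $j$ has $\varphi(u_T)\ge r+3$. For every variable $i$ of $T$,

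$$r+3\le\varphi(u_T)\le d_x(s,u_T)\le r+x(hv_i)+1.$$

Hence the variables with $x(hv_i)=2$ satisfy the formula, and their number is at most the cost of $x$.

The reduction preserves approximation ratios, and $m=\mathcal O(N)$. The result of Dinur and Safra with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. □

## 5 An approximation scheme for trees

Let $G$ be a tree and let $0<\varepsilon<1$. By Theorem 3.6 and (6), we may assume that the instance is feasible and that $\lambda^*>0$ is known.

The point $s$ has to become an exact center, and an arbitrarily small change of the lengths can destroy this property. We therefore round only the costs, as Ibarra and Kim (1975) did for the knapsack problem. Two difficulties remain: the value $z$ is a continuous parameter, and the dynamic program has a continuum of states.

The first is removed by Corollary 3.4. Define

$$U(e)=\max I_e(m\lambda^*),\qquad Z=f_U(s),\qquad \tau=\frac{\varepsilon}{m^2},\qquad \eta=\frac{\varepsilon\lambda^*}{1+\sum_ec^+(e)}.$$

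Let $w_{\min}$ be the smallest weight, and let

$$\mathcal Z=\{Z\}\cup\bigl\{Z-Z(1-\tau)^j:\ j\ge1,\ Z(1-\tau)^{j-1}>\eta\, w_{\min}\bigr\}.$$

The cardinality of $\mathcal Z$ and the encoding lengths of its elements are polynomial in the input size and $1/\varepsilon$.

**Lemma 5.1** *Some feasible solution has its value in $\mathcal Z$ and total cost at most $\mathrm{OPT}+\varepsilon\lambda^*$.*

*Proof* Let $x^*$ be an optimal solution and $z^*$ its value. By (6), $x^*\le U$, and so $0<z^*\le Z$.

- **Case 1** Assume that $Z-z^*\le\eta\, w_{\min}$.

Put $y(e)=\min\{U(e),x^*(e)+\eta\}$, and consider the path from a customer to $s$. If $y=U$ on this path, its weighted length under $y$ is at least $Z$. Otherwise one of its edges has grown by $\eta$, and its weighted length is at least $z^*+\eta\, w_{\min}\ge Z$. Thus $f_y(s)\ge Z$. By Corollary 3.4, $[x^*,y]$ contains a central vector of value $Z$. Its cost is at most $\mathrm{OPT}+\eta\sum_ec^+(e)\le\mathrm{OPT}+\varepsilon\lambda^*$.

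- **Case 2** Assume that $Z-z^*>\eta\, w_{\min}$.

Take the least $j\ge1$ with $Z(1-\tau)^j\le Z-z^*$, and let $z=Z-Z(1-\tau)^j$. Since $Z(1-\tau)^{j-1}>Z-z^*$, we have $z\in\mathcal Z$ and

$$z^*\le z\le(1-\tau)z^*+\tau Z.$$

Put $y=(1-\tau)x^*+\tau U$. The function $x\mapsto f_x(s)$ is a minimum of linear functions and hence concave, so $f_y(s)\ge z$. By Corollary 3.4, $[x^*,y]$ contains a central vector $x$ of value $z$. Since $\kappa_e$ is convex and nonnegative,

$$\kappa_e(x(e))\le\kappa_e(x^*(e))+\tau\,\kappa_e(U(e))\le\kappa_e(x^*(e))+\tau m\lambda^*.$$

Summing over the $m$ edges proves the claim. □

Now fix $z\in\mathcal Z$, and with it all radii. Root the tree at $s$. We assemble it from *branches*. A branch is a subtree with a top vertex, together with the balls of some of its vertices. Three operations are used:

1. *Start* with a single vertex and its ball.
2. *Extend* a branch by the edge from its top to the parent. The parent becomes the top, and no ball is added.
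3. *Join* two edge-disjoint branches with the same top.

The whole tree with all its balls is obtained by $n$ starts, $n-1$ extensions and $n-1$ joins.

We summarize a branch by one number, in the spirit of the tree covering method of Kariv and Hakimi (1979). Let $F$ be a branch with top $v$ and given lengths $x$. Let $\mu$ be the maximum of $r_z(u)-d_x(u,v)$ over the balls of $F$. The *surplus* of $F$ is

$$\sigma=\begin{cases}\mu&\text{if the balls of $F$ cover $F$,}\\ -\sup\{d_x(v,p): p\in F\text{ is uncovered}\}&\text{otherwise.}\end{cases}$$

The surplus is nonnegative in the first case and negative in the second. By Lemma 2.1, $x$ is central with value $z$ if and only if the whole tree has surplus $0$.

Order the real numbers by absolute value, placing $-t$ just before $t$ for $t>0$. Denote this total order by $\preceq$.

**Lemma 5.2** *A start at $v$ has surplus $r_z(v)$. An extension by $e$ lowers the surplus by $x(e)$. The surplus of a join is the $\preceq$-larger of the two surpluses.*

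*Proof* The first statement is clear. Consider an extension of a branch with surplus $\sigma$. If $\sigma\ge0$, the balls cover the new edge exactly up to distance $\sigma$ from the old top. If $\sigma<0$, the uncovered points stay uncovered and their distances to the top grow by $x(e)$. In both cases the new surplus is $\sigma-x(e)$.

For a join, note first that $\sigma<0$ implies $\mu<|\sigma|$. Indeed, for an uncovered point $p$ and every ball of the branch, $r_z(u)<d_x(u,p)\le d_x(u,v)+|\sigma|$.

Let $F_1,F_2$ be the two branches, with $\sigma_2\preceq\sigma_1$. The balls of $F_i$ cover exactly those points of the other branch that lie within $\mu_i$ of the top.

If $\sigma_1\ge0$, then $\mu_1=\sigma_1\ge|\sigma_2|\ge\mu_2$. So the join is covered and has surplus $\sigma_1$.

If $\sigma_1<0$, then $\mu_2<|\sigma_1|$. For $\sigma_2\ge0$ this follows from the tie rule of $\preceq$, and for $\sigma_2<0$ from the note above. Hence the uncovered points of $F_1$ at distance close to $|\sigma_1|$ from the top stay uncovered. No uncovered point lies farther away, so the surplus is again $\sigma_1$. □

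Put $\delta=\varepsilon\lambda^*/m$ and $B=\lceil m^2/\varepsilon\rceil+2m$. For $0\le k\le B$, let $S_F(k)$ be the set of surpluses of $F$ that can be attained by lengths within the bounds satisfying

$$\sum_{e\in F}\bigl\lceil\kappa_e(x(e))/\delta\bigr\rceil\le k.$$

These sets are nonempty, since $x=\ell$ qualifies. For $S\subseteq\mathbb R$, write $S^\uparrow=\{t: t'\preceq t\text{ for some }t'\in S\}$.

By Lemma 5.2, a start at $v$ has $S_F(k)=\{r_z(v)\}$. The extension of $F'$ by $e$ has

$$S_F(k)=\bigcup_{j=0}^k\bigl(S_{F'}(k-j)-I_e(j\delta)\bigr),\tag{8}$$

where the minus sign denotes the set of all differences. The join of $F_1$ and $F_2$ has

$$S_F(k)=\bigcup_{j=0}^k\Bigl(\bigl(S_{F_1}(j)\cap S_{F_2}(k-j)^\uparrow\bigr)\cup\bigl(S_{F_2}(j)\cap S_{F_1}(k-j)^\uparrow\bigr)\Bigr).\tag{9}$$

The next lemma removes the second difficulty: these sets can be stored exactly.

**Lemma 5.3** *Every set $S_F(k)$ is a union of $\mathcal O(nB)$ intervals, each end of which may be open or closed.*

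*Proof* We construct a set $\mathcal A_F$ of *anchors*, independent of $k$, such that the closure of every maximal interval of every $S_F(k)$ contains an anchor. For a start at $v$, take $\mathcal A_F=\{r_z(v)\}$.

For an extension, take $\mathcal A_F=\mathcal A_{F'}-\ell(e)$. Every $I_e(j\delta)$ contains $\ell(e)$. So if $t$ lies in the closure of an interval $J$, then $t-\ell(e)$ lies in the closure of $J-I_e(j\delta)$.

For a join, let $\theta_i(k)=\inf\{|t|:t\in S_{F_i}(k)\}$ and take

$$\mathcal A_F=\mathcal A_{F_1}\cup\mathcal A_{F_2}\cup\{\pm\theta_i(k):\ i=1,2,\ 0\le k\le B\}.$$

The set $S_{F_i}(k)^\uparrow$ is the union of two half-lines with ends $\pm\theta_i(k)$. A nonempty intersection of an interval with a half-line either is the whole interval or has the end of the half-line in its closure. So every piece in (9) has an anchor in its closure.

Merging pieces into maximal intervals preserves this property. Altogether $|\mathcal A_F|\le n+4n(B+1)$, and a point lies in the closure of at most two maximal intervals of a set. □

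By Lemma 5.3, the recursions (8) and (9) generate $\mathcal O(n^2B^3)$ intervals in total, which are merged by sorting. Each endpoint is a signed sum of one radius and at most $m$ endpoints of intervals $I_e(j\delta)$. Thus all sets can be computed exactly in polynomial time.

Given $0\in S_G(k)$, we recover suitable lengths by tracing the recursions backwards. Whenever a number may be chosen from an interval, we take the midpoint. This adds at most one bit to the common denominator per step.

The algorithm runs this dynamic program for every $z\in\mathcal Z$. It selects a pair $(z,k)$ with $0\in S_G(k)$ and $k$ minimum, and returns the corresponding lengths. They are feasible and cost at most $k\delta$.

By (6), the solution $x$ of Lemma 5.1 satisfies

$$\sum_e\bigl\lceil\kappa_e(x(e))/\delta\bigr\rceil\le\frac{\mathrm{OPT}+\varepsilon\lambda^*}{\delta}+m\le B.$$

So a suitable pair exists, and

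$$k\delta\le\mathrm{OPT}+\varepsilon\lambda^*+m\delta=\mathrm{OPT}+2\varepsilon\lambda^*\le(1+2\varepsilon)\,\mathrm{OPT}.$$

Replacing $\varepsilon$ by $\varepsilon/2$, we have proved

**Theorem 5.4** *The total cost problem on trees with arbitrary positive weights has an FPTAS. For a feasible instance, it returns lengths within the bounds under which $s$ is exactly an obnoxious center, at cost at most $(1+\varepsilon)\,\mathrm{OPT}$, in time polynomial in the input size and $1/\varepsilon$.*

## 6 Conclusion and further research

Vertex weights affect the two inverse models very differently. Feasibility, the bottleneck problem and the improvement model are polynomially solvable on all networks, because one capped potential dominates the potentials of all feasible solutions. The total cost problem, solvable in linear time for one weight, is $\mathcal{NP}$-hard on trees for any two.

Several questions remain. On general networks there is a gap between the ratio $m$ from (6) and the lower bound of Theorem 4.3. On outerplanar networks, Theorem 4.2 leaves room for an approximation scheme that is polynomial for each fixed $\varepsilon$. It would also be interesting to know whether the bottleneck problem can be solved in near-linear time.

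## References

- Alizadeh B, Burkard RE (2013) A linear time algorithm for inverse obnoxious center location problems on networks. *Cent Eur J Oper Res* 21:585–594
- Alizadeh B, Etemad R (2016) Linear time optimal approaches for reverse obnoxious center location problems on networks. *Optimization* 65:2025–2036
- Alizadeh B, Etemad R (2018) Optimal algorithms for inverse vertex obnoxious center location problems on graphs. *Theor Comput Sci* 707:36–45
- Baroughi Bonab F, Burkard RE, Gassner E (2011) Inverse $p$-median problems with variable edge lengths. *Math Methods Oper Res* 73:263–280
- Burkard RE, Dollani H, Lin Y, Rote G (2001) The obnoxious center problem on a tree. *SIAM J Discret Math* 14:498–509
- Cabello S, Rote G (2010) Obnoxious centers in graphs. *SIAM J Discret Math* 24:1713–1730
- Cai MC, Yang XG, Zhang JZ (1999) The complexity analysis of the inverse center location problem. *J Glob Optim* 15:213–218
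- Chlamtáč E, Makarychev Y, Vakilian A (2023) Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213
- Dinur I, Safra S (2004) On the hardness of approximating label-cover. *Inf Process Lett* 89:247–254
- Etemad R, Alizadeh B (2018) Reverse selective obnoxious center location problems on tree graphs. *Math Methods Oper Res* 87:431–450
- Fredman ML, Tarjan RE (1987) Fibonacci heaps and their uses in improved network optimization algorithms. *J ACM* 34:596–615
- Garey MR, Johnson DS (1979) Computers and intractability: a guide to the theory of NP-completeness. Freeman, San Francisco
- Gassner E (2008) The inverse 1-maxian problem with edge length modification. *J Comb Optim* 16:50–67
- Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J ACM* 22:463–468
- Kariv O, Hakimi SL (1979) An algorithmic approach to network location problems. I: The $p$-centers. *SIAM J Appl Math* 37:513–538
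- Megiddo N (1983) Applying parallel computation algorithms in the design of serial algorithms. *J ACM* 30:852–865
- Nguyen KT, Chassein A (2015) Inverse eccentric vertex problem on networks. *Cent Eur J Oper Res* 23:687–698
- Tamir A (1991) Obnoxious facility location on graphs. *SIAM J Discret Math* 4:550–567
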